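# Limits of Multi-Step Coupling for Ising Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for couplings that run in rounds of random length at most $M$ and may be non-Markovian within each round. Consider the $\pm\beta$ Ising spin glass on a random $\Delta$-regular graph, where $\Delta$ is a large constant and $(1+\epsilon)/\Delta\le\beta\le1/(5\sqrt\Delta)$. Its Glauber dynamics mixes in $O(n\log n)$ steps. We show that every such coupling that updates the same vertex in both copies needs $\exp(n^{1-\epsilon})$ steps to coalesce, even when $M$ is a small constant times $n\log n$. Since one-step path coupling succeeds for $\beta\le(1-\epsilon)/\Delta$, the threshold is asymptotically sharp. We remove the same-vertex restriction in two settings. The first is degree $\ln^4n$ with $\beta=2/\Delta$ and $M\le cn\log n/(\log\log n)^2$. The second is the Sherrington–Kirkpatrick model at inverse temperature $c/\ln n$, where rounds of fixed length at most $(1/4-\delta)n\ln n$ need $\exp(\Omega(n^\delta))$ steps.

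## 1 Introduction

### Overview

A coupling proof bounds the mixing time of a Markov chain by making two copies of the chain meet. In principle this loses nothing, by a theorem of Griffeath [12]. In practice, one designs a coupling for a short stretch of time and repeats it. When the stretch is a single step, the coupling is Markovian. Kumar and Ramesh [17] showed that Markovian couplings can need exponential time on a rapidly mixing chain.

The known remedy is to couple many steps at once. The variable length path coupling theorem of Hayes and Vigoda [15] is a general tool for doing so. Their non-Markovian coupling [14] was completed and extended by Jain, Mizgerd and Vigoda [16]. It uses stretches of $O(n)$ steps to sample colorings with $(1+\epsilon)\Delta$ colors, on graphs of large degree and girth at least 7.

Does this remedy always work? It does, trivially, if a single stretch may be as long as the mixing time. We show that for standard spin systems, stretches only a constant factor shorter than $n\log n$ can be useless, although the mixing time is $O(n\log n)$. We know of no earlier bound of the Kumar–Ramesh type for stretches of superlinear length.

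### Couplings with Bounded Lookahead

We say that a coupling has *lookahead* $M$ if it runs in rounds of at most $M$ steps, and each copy starts afresh at the end of every round. The coupling is unrestricted within a round. It is *synchronous* if both copies update the same vertex at each step, as in [14, 15, 16]. Section 3 gives precise definitions.

Path coupling [7] is already known to be limited for metrics comparable to the Hamming distance, because contraction then bounds the influences in the Gibbs distribution [5, 18]. This leaves other metrics open, and the choice of metric matters. Bordewich, Dyer and Karpinski [6] showed that a suitable metric reproduces the gain from stopping times for Markovian partial couplings. Our main bounds concern the coalescence time itself, and so involve no metric.

Our method reverses the logic of path coupling. Whenever the copies differ at $m$ or more vertices, we find a statistic of their future that separates them widely. The statistic is concentrated in each copy separately. Hence no coupling can bring the number of disagreements below $m$.

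The difficulty is cancellation. The coupling decides where the disagreements lie, and may arrange for their effects to offset one another. We look at distant vertices whose history reaches one initial disagreement before that disagreement has been updated. Nothing behind the disagreement can affect such a vertex.

### Applications to Spin Glasses

Consider the Ising model with independent random interactions $\pm\beta$ on a random $\Delta$-regular graph. One-step path coupling applies when $\Delta\tanh\beta<1$, which is asymptotically the tree uniqueness threshold. Spectral methods [1, 9] give $O(n\log n)$ mixing up to $\beta$ of order $1/\sqrt\Delta$. The failure of particular couplings on spin glasses has been studied numerically [4, 22].

Theorem 9 treats large constant $\Delta$ and $(1+\epsilon)/\Delta\le\beta\le1/(5\sqrt\Delta)$. Every synchronous coupling with lookahead $c(\epsilon,\Delta)\,n\log n$ then needs $\exp(n^{1-\epsilon})$ steps. For $\beta=O(1/\Delta)$ in this range, the same holds for all couplings with lookahead up to order $\Delta^{1/3}n$. The theorem also allows polylogarithmic degree, where this second statement reaches lookahead of order $n\log n/(\log\log n)^2$.

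Theorem 14 treats the Sherrington–Kirkpatrick model at inverse temperatures between $n^{-\delta/4}$ and $c/\ln n$. It rules out all couplings whose rounds have a fixed length of at most $(1/4-\delta)n\ln n$.

The proofs use several known ideas: distinguishing statistics [23], paths of disagreement [3, 13], backward update histories [19], and local uniformity [8].

## 2 Preliminaries

Let $G=(V,E)$ be a $\Delta$-regular graph on $n$ vertices. Let $J$ be a symmetric matrix with $J_{uv}=\pm\beta$ on edges and $J_{uv}=0$ elsewhere. The Gibbs distribution on $\Omega=\{\pm1\}^V$ is $\pi(x)\propto\exp(\frac12x^{\mathsf T}Jx)$, and the *field* at $u$ is $h_u(x)=(Jx)_u$. We write $H$ for Hamming distance, $|a|$ for Euclidean norm, $\|J\|$ for operator norm, and
$$\theta=\tanh\beta,\qquad K=\Delta\theta,\qquad \eta=\beta\sqrt\Delta .$$
For a time horizon $t$ we put $T=t/n$.

Step $s$ of the Glauber dynamics is as follows.

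- Choose $z_s\in V$ and $U_s\in[0,1]$ uniformly at random.
- Set the spin at $z_s$ to $+1$ if $U_s\le(1+\tanh h_{z_s})/2$, and to $-1$ otherwise.

Let $P$ be the transition matrix. The mixing time $\tau_{\rm mix}$ is the time needed, from the worst start, to come within total variation distance $1/4$ of $\pi$.

In path coupling, one chooses a connected graph $(\Omega,S)$ with positive integer edge weights. Let $d$ be its path metric and $d_{\max}$ its diameter. For each $(x,y)\in S$ one gives a *partial coupling* of possibly random length $\tau\le M$. The validity condition of [15, Definition 3] includes the requirement that, for all $f$ and all $t\ge M$,
$$P^tf(x)=\mathbb E\,P^{t-\tau}f(X_\tau),\qquad P^tf(y)=\mathbb E\,P^{t-\tau}f(Y_\tau).\tag{1}$$
The partial coupling *contracts* $d$ if, for some $\gamma<1$, we have $\mathbb E\,d(X_\tau,Y_\tau)\le\gamma\,d(x,y)$ on $S$.

**Lemma 1** (Bubley and Dyer [7]; Hayes and Vigoda [15]). *If a partial coupling of length at most $M$ contracts $d$, then $\tau_{\rm mix}\le M\lceil\ln(4d_{\max})/(1-\gamma)\rceil$.*

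We will compare this with the following spectral criterion.

**Lemma 2** ([1, 9]). *If $\|J\|\le0.42$, then $\tau_{\rm mix}=O(n\log n)$, and $\mathbb E_\pi e^{\langle a,x\rangle}\le e^{7|a|^2/2}$ for all $a\in\mathbb R^V$.*

*Proof.* Replacing $J$ by $J'=J+0.42I$ does not change $\pi$, and $0\preceq J'\preceq0.84I$. For such a matrix and any external field, [1] gives mixing time $O(n\log n/(1-\|J'\|))$. Under the same conditions, the Poincaré inequality of [9] gives $\operatorname{Var}\langle a,x\rangle\le|a|^2/(1-\|J'\|)\le7|a|^2$. This bounds the second derivative of $\lambda\mapsto\ln\mathbb E_\pi e^{\lambda\langle a,x\rangle}$. The first derivative vanishes at $0$ by symmetry. ∎

The *identity coupling* uses the same $(z_s,U_s)$ in both copies. Suppose we flip one neighbor of the updated vertex, and the other neighbors contribute field $h$. The threshold for $U_s$ then moves by
$$b(h)=\theta\,\frac{1-\tanh^2h}{1-\theta^2\tanh^2h},\qquad\text{and}\qquad \theta e^{-2|h|}\le b(h)\le\theta.\tag{2}$$
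Hence, under the identity coupling,
$$\mathbb E\,H(X_s,Y_s)\le\Big(1+\frac{K-1}n\Big)^sH(X_0,Y_0)\le e^{Ks/n}H(X_0,Y_0).\tag{3}$$
In particular, Lemma 1 applies with $M=1$ when $K<1$.

Suppose that an update of $u$ under the identity coupling results in a disagreement. Change the neighbors of $u$ from their $Y$-values to their $X$-values in a fixed order. The first neighbor $w$ whose change moves the threshold across $U_s$ is the *parent* of the disagreement. It satisfies
$$X(u)=\operatorname{sign}(J_{uw})\,X(w).\tag{4}$$
Following parents backwards gives a walk from an initial disagreement to $u$, which we call the *lineage*. Let $p_j=\binom tjn^{-j}(1-1/n)^{t-j}$.

**Lemma 3.** *Under the identity coupling:*

*(a) A given walk of length $j$ is the lineage of a disagreement at time $t$ with probability at most $\theta^jp_j$.*

*(b) With probability at most $(KT)^j/j!$, a given vertex carries at some time $s\le t$ a disagreement whose lineage has length at least $j$.*

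*Proof.* Given the past, a step updates a specified vertex and assigns it a specified parent with probability at most $\theta/n$. For (a), sum over the $j$ steps at which the lineage moves. At every other step its current vertex must not be chosen. For (b), sum over the $\Delta^j$ choices for the last $j$ moves and the $\binom tj$ choices of their steps. ∎

## 3 Couplings with Bounded Lookahead

### 3.1 Definition of Lookahead

**Definition 4.** A coupling $(X_s,Y_s)$ has *lookahead $M$* if there are random *renewal times* $0=\tau_0<\tau_1<\cdots$ with $\tau_{i+1}-\tau_i\le M$, and increasing $\sigma$-fields $\mathcal F_i$, such that:

- $\mathcal F_i$ determines $\tau_i$ and both trajectories up to time $\tau_i$.
- Given $\mathcal F_i$, each of $(X_{\tau_i+s})_{s\ge0}$ and $(Y_{\tau_i+s})_{s\ge0}$ is a copy of the Glauber dynamics.

The coupling is *synchronous* if both conditions hold with one common vertex sequence $(z_s)$ included in each trajectory. It has *coalesced by time $s$* if $X_r=Y_r$ for all $r\ge s$.

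**Remark 5.**

**A.** Markovian couplings have lookahead $1$. For larger $M$, the length of a round and the moves of one copy may depend on all the moves of the other copy in that round.

**B.** Suppose a partial coupling of fixed length $M$ contracts $d$. Composing it along paths and iterating gives a coupling with lookahead $M$, for any $S$ and $d$. (States inside a round can be filled in by sampling a bridge for each copy.) With probability at least $3/4$, this coupling coalesces within the time given by Lemma 1. It is synchronous if the partial coupling is.

**C.** When the lengths vary, the composition in [15] need not have common renewal times. We treat that case separately in Corollary 8(b).

### 3.2 Statement of Results

**Definition 6.** A *$(t,B)$-test* is a statistic $Z=\sum_ua_uX_t(u)$, where each $a_u\in[-1,1]$ is a function of $(z_1,\dots,z_t)$, and changing one $z_s$ changes at most $B$ of the coefficients. The test is *plain* if the $a_u$ are constants. Its *gap* at $(x,y)$ is $\mathbb E_xZ-\mathbb E_yZ$.

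**Theorem 7.** *Let $t>M$, $B\ge e^{KT}$, $1\le m\le n$ and $\mathcal G\subseteq\Omega$. Suppose that whenever $x\in\mathcal G$ and $H(x,y)\ge m$, some $(t,B)$-test has gap at least $6me^{KM/n}$ at $(x,y)$. Put*
$$\xi=\pi(\Omega\setminus\mathcal G)+8\exp\Big(-\frac{m^2}{72tB^2}\Big).$$
*Then every synchronous coupling with lookahead $M$, started from $X_0\sim\pi$ and $Y_0=-X_0$, coalesces by time $s$ with probability at most $(s+1)\xi$. If the tests are plain, this holds for every coupling with lookahead $M$.*

**Corollary 8.** *(a) Assume the hypotheses of Theorem 7. For every $S$ and $d$, a contracting synchronous partial coupling of fixed length at most $M$ yields a bound of at least $3/(4\xi)-1$ in Lemma 1. If the tests are plain, "synchronous" can be omitted.*

*(b) Suppose some plain test has gap greater than $2Re^{KM/n}H(x,y)$ at some pair $(x,y)$. Then no variable length partial coupling of length at most $M$ contracts a metric with $H\le d\le RH$.*

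## 4 Proof of Theorem 7

### 4.1 Concentration of a test

Consider one copy of the chain, and reveal its steps in order. Two outcomes of the same step lead to states that differ in at most two places. Continue from both states with the identity coupling. The coefficient vectors differ in at most $B$ places. By (3), the two conditional expectations of $Z$ therefore differ by at most $2B+4e^{KT}\le6B$.

By Azuma's inequality, given any initial segment of the steps,
$$\Pr\big(|Z-\mathbb EZ|\ge m\big)\le2\exp\big(-m^2/(72tB^2)\big).\tag{5}$$
Here the probability and the expectation are both conditional on that segment.

### 4.2 Analysis of the coupling

Let $c_0=0$, and let $c_{j+1}$ be the first renewal time that is at least $c_j+t-M$. Then $c_j<c_{j+1}\le c_j+t$.

Suppose that at time $c_j$ we have $X\in\mathcal G$ and $H(X,Y)\ge m$. Take the test for this pair. Let $Z_X$ and $Z_Y$ be its values on the two copies over the next $t$ steps. By (5), applied to each copy at time $c_j$,
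$$Z_X-Z_Y>6me^{KM/n}-2m\ge4me^{KM/n},$$
except with probability $4\exp(-m^2/(72tB^2))$.

Now suppose that $H(X,Y)<m$ at time $c_{j+1}$. At most $M$ steps of the test remain. The two copies have used the same vertices so far, or else the test is plain. By (3), the conditional expectations of $Z_X$ and $Z_Y$ differ by at most $2me^{KM/n}$. Applying (5) at time $c_{j+1}$ gives
$$Z_X-Z_Y<2me^{KM/n}+2m\le4me^{KM/n},$$
with the same exceptional probability.

The two displays are incompatible. So the distance falls below $m$ between $c_j$ and $c_{j+1}$ with probability at most $8\exp(-m^2/(72tB^2))$. Moreover, $X_r\sim\pi$ for every $r$. Take a union bound over $j,r\le s$. With probability at least $1-(s+1)\xi$, the copies still differ at the first $c_j$ that exceeds $s$. ∎

### 4.3 Proof of Corollary 8

Part (a) follows from Remark 5B.

For (b), write the test as $\phi(X_t)$, and let $\lambda_s$ be the Lipschitz constant of $P^s\phi$ with respect to $d$. Since $d\ge H$, inequality (3) gives $\lambda_s\le2e^{KM/n}$ for $s\le M$. Lipschitz constants for $d$ can be checked on $S$, so (1) gives
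$$\lambda_s\le\gamma\max_{0\le j\le M}\lambda_{s-j}\qquad(s\ge M).$$
By induction, $\lambda_s\le2e^{KM/n}$ for all $s$. The gap is thus at most $2e^{KM/n}RH(x,y)$, a contradiction. ∎

## 5 Sparse Spin Glasses

Let $G$ be a uniformly random $\Delta$-regular graph, and let the signs in $J$ be independent and uniform.

**Theorem 9.** *For every $\epsilon\in(0,1/2)$ there are $\Delta_0$ and $c>0$ with the following property. Let*
$$\Delta_0\le\Delta\le(\ln n)^{10},\qquad\frac{1+\epsilon}\Delta\le\beta\le\frac1{5\sqrt\Delta},\qquad M\le M_0:=\frac{c\,n\ln n}{\beta\Delta\ln^2\Delta}.$$
*With probability $1-o(1)$ over $G$ and $J$, we have $\tau_{\rm mix}=O(n\log n)$, and:*

*(a) Every synchronous coupling with lookahead $M$, started from $X_0\sim\pi$ and $Y_0=-X_0$, coalesces within $\exp(n^{1-\epsilon})$ steps with probability $o(1)$.*

*(b) If $(\beta\Delta)^2(1+M/n)\le\Delta^{1/3}$, the same holds for every coupling with lookahead $M$.*

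*(c) No variable length partial coupling of length at most $M_0/2$, synchronous or not, contracts a metric with $H\le d\le n^{c/(3\ln^2\Delta)}H$.*

*If $\Delta$ is fixed and $M=O(n)$, the time in (a) and (b) improves to $\exp(\Omega(n))$.*

We first fix the parameters. For a large constant $A=A(\epsilon)$, let
$$\kappa=Ke^{-36\eta},\qquad k=\lceil A(KM/n+\ln^2\Delta)\rceil,\qquad t=\lfloor kn/\kappa\rfloor,$$
$$\ell=\lceil4k\ln\Delta+8KT\rceil,\qquad L=4(\ell+2),\qquad m=\lceil n\Delta^{-4L}\rceil,\qquad\Lambda=\ln(e\Delta n/m).$$
We choose $\Delta_0$ large and $c$ small after choosing $A$, and we assume that $n$ is large.

We have $\kappa\ge1+\epsilon/2$. Indeed, if $\eta\le\Delta^{-1/4}$ then $\kappa/(\beta\Delta)$ is close to $1$, and otherwise $\kappa\ge e^{-8}\Delta^{1/4}/2$. Also $t>M$, $T\le k$ and $KT\le e^8k$. Hence $L=O(k\ln\Delta)$ and $\Lambda=O(k\ln^2\Delta)$, with absolute implied constants. We choose $c$ so that
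$$\Delta^{12L}\le n^\epsilon.\tag{6}$$

A *branch* with *root* $v$ is specified by an edge $vw$. Its level $i$, for $1\le i\le\ell$, consists of the endpoints of the non-backtracking walks of length $i$ that start with $vw$. We require all these endpoints to be distinct and different from $v$. Thus a branch is a tree, and level $i$ has $(\Delta-1)^{i-1}$ vertices. The root is not part of the branch.

**Lemma 10.** *With probability $1-o(1)$:*

*(i) $\|J\|\le2.1\eta$.*

*(ii) For every $D\subseteq V$ with $1\le|D|\le n\Delta^{-3L}$, there is a family of disjoint branches avoiding $D$, such that at least half the vertices of $D$ are each the root of $\Delta-8$ or more of them.*

*(iii) There are $m$ vertices whose balls of radius $\ell$ are disjoint and induce trees.*

*Proof.* A given set of $j\le n/10$ edges lies in $G$ with probability at most $(2\Delta/n)^j$. This is the standard switching estimate [20]: each edge can be switched out in at least $\Delta n/2$ ways and back in at most $\Delta^2$ ways. So the expected number of subgraphs with $r$ vertices and $r+j\le n/10$ edges is at most
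$$\Big(\frac{en}r\Big)^r\Big(\frac{er}2\Big)^{r+j}\Big(\frac{2\Delta}n\Big)^{r+j}=(e^2\Delta)^r\Big(\frac{e\Delta r}n\Big)^j.\tag{7}$$

By (7) with $j=1$, with probability $1-o(1)$ no ball of radius $(\ln\ln n)^3$ contains two cycles. Mohanty, O'Donnell and Paredes [21] show that if this holds at a radius $\omega((\ln\ln n)^2)$, and $\Delta$ is at most polylogarithmic, then a random signing has norm at most $(2+o(1))\sqrt{\Delta-1}$ with high probability. This gives (i).

Next take $j=\lceil r/L\rceil$ and $r\le Ln\Delta^{-3L}$. Then (7) is at most $(\Delta^{2L}r/n)^j$. This is at most $n^{-1/2}$ for $r\le n^{1/4}$, and at most $2^{-r/L}$ for larger $r$. So we may assume that no such subgraph exists.

Given $D$, grow a breadth-first forest rooted at $D$. Call an edge *extra* if it is not in the forest and has an endpoint within distance $\ell$ of $D$. Suppose there were $2|D|$ extra edges. Together with the forest paths from their endpoints to $D$, they would form a subgraph with $r\le L|D|$ vertices and at least $r+|D|$ edges. We have excluded this.

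So there are fewer than $2|D|$ extra edges. Each spoils at most two of the $\Delta|D|$ directed edges leaving $D$. An endpoint in $D$ spoils the extra edge itself, and any other endpoint spoils the first edge of its forest path. The unspoiled edges specify disjoint branches avoiding $D$. At most half the vertices of $D$ have more than eight spoiled edges, which gives (ii).

Finally, the expected number of cycles of length at most $2\ell+1$ is at most $\Delta^L$. By (6), only $o(n)$ vertices lie within distance $\ell$ of such a cycle. A greedy choice gives (iii). ∎

Fix $m$ disjoint branches. Their level-$k$ vertices are the *targets*.

**Definition 11.** Let $u$ be a target, and let $v=u_0,u_1,\dots,u_k=u$ be its path from the root. We call $u$ *direct* if there are steps $0=s_0<s_1<\dots<s_k\le t$ with the following two properties, where $s_{k+1}=t+1$.

- $z_{s_i}=u_i$ for $1\le i\le k$.
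- For $0\le i\le k$, the vertex $u_i$ is not updated strictly between $s_i$ and $s_{i+1}$.

Reading backwards from $t$ shows that these steps are unique. So $u$ is direct with probability $p_k$.

We call $u$ *pivotal* if it is direct and, for each $i\ge1$, flipping $X(u_{i-1})$ just before step $s_i$ would change the result of that step.

The next lemma is proved in Section 5.1.

**Lemma 12.** *Assume $\|J\|\le2.1\eta$. There is a set $\mathcal G$ with $\pi(\Omega\setminus\mathcal G)\le n(t+1)e^{-m}$ that has the following property. For every $X_0\in\mathcal G$ and every choice of $m$ disjoint branches, the probability of being pivotal, averaged over the targets, is at least*
$$q:=\theta^kp_k\exp\big(-36\eta(k+2\sqrt\Lambda)\big).$$

To handle couplings that are not synchronous, we need a gradient estimate of Bakry–Émery type [2]. Let $\nabla_vf$ be half the change in $f$ when the spin at $v$ goes from $-1$ to $+1$. Put $\|\nabla f\|=\max_x|\nabla f(x)|$ and $\phi_a(x)=\langle a,x\rangle$. The gradient of the multilinear extension of $f$ is an average of discrete gradients, so
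$$|f(x)-f(y)|\le\|\nabla f\|\,|x-y|=2\|\nabla f\|\sqrt{H(x,y)}.\tag{8}$$
The following lemma is proved in Section 5.2.

**Lemma 13.** *There is an absolute constant $c_1\in(0,1/10]$ such that the following holds for any $G$ and $J$ as in Section 2, with $n$ large. Suppose $\|J\|\le3\eta$ and $\eta\max(1,T)\le c_1$. Then for $s\le t$,*
$$\|\nabla P^sf\|\le1.1(1-1/n)^s\|\nabla f\|.$$
*Moreover, $P^s\phi_a=(1-1/n)^s(\phi_a+\rho)$ for a function $\rho$ with $\|\nabla\rho\|\le5\eta T|a|$.*

**Proof of Theorem 9.** The mixing bound follows from Lemmas 2 and 10(i).

We begin by estimating $q$. Since $k=O(\log n)$, we have $p_k=(1+o(1))e^{-T}T^k/k!$. Hence $p_k\ge\kappa^{-k}e^{k-k/\kappa}/(6k)$, and
$$(\Delta-1)^{k-1}q\ \ge\ \frac{\exp\big(k(1-1/\kappa-2/\Delta)-72\eta\sqrt\Lambda\big)}{6k\Delta}\ \ge\ e^{\epsilon k/8}\ \ge\ 6e^{KM/n}.\tag{9}$$
Here we used $1-1/\kappa\ge\epsilon/3$, and that $\sqrt\Lambda$ and $\ln(6k\Delta)$ are $O(k/\sqrt A)$. In particular, $q\ge\Delta^{-k}$.

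We apply Theorem 7 with $B=\Delta^L$ and the set $\mathcal G$ of Lemma 12. Then $\xi\le\exp(-n\Delta^{-11L})$. Once the tests are constructed, coalescence within $\exp(n\Delta^{-12L})$ steps has probability $o(1)$. By (6), this gives (a) and (b). It also gives the last sentence of the theorem, since $L$ is bounded in that case.

So let $x\in\mathcal G$, and suppose $y$ differs from $x$ on a set $D$ with $|D|\ge m$. We compute all gaps using the identity coupling.

*Many disagreements.* Suppose $|D|>n\Delta^{-3L}$. For (a), let $a_u=x(u)$ if $u\in D$ and $u$ is not updated in the $t$ steps, and let $a_u=0$ otherwise. The gap is $2|D|(1-1/n)^t$.

Under the hypothesis of (b), $\eta\ell=O(A\Delta^{-1/6}\ln^3\Delta)$, which is as small as we like. So Lemma 13 applies. Take the plain test with $a=(x-y)/2$. By (8), its gap is at least $(1-1/n)^t(2-10\eta T)|D|$.

In both cases, the gap is at least $|D|e^{-2k}\ge6me^{KM/n}$.

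*Few disagreements.* Suppose $|D|\le n\Delta^{-3L}$. Take the family of Lemma 10(ii). Choose $m$ of its branches whose roots each have at least $\Delta-8$ branches.

Let $w$ lie in a chosen branch with root $v$. Define $\sigma_w$ to be $x(v)$ times the product of the signs of $J$ along the path from $v$ to $w$, and put $\sigma_v=x(v)$. Call a disagreement at $w$ *positive* if $X(w)=\sigma_w$, and *negative* otherwise. By (4), a lineage that starts at $v$ and then stays in the branch gives a positive disagreement.

Call a lineage *long* if its length is at least $\ell-k-1$, and *short* otherwise. Since $\ell-k-1\ge e^2KT$, Lemma 3(b) shows that a given vertex ever carries a long lineage with probability at most
$$e^{-(\ell-k-1)}\le\Delta^{-3k}.\tag{10}$$
For a target $u$, let $\mathcal L_u$ be the event that this happens at $u$ or at a neighbor of one of $u_1,\dots,u_k$. Then $\Pr(\mathcal L_u)\le\Delta^{-2k}$.

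We make two claims, both on the event that $u$ is direct and $\mathcal L_u$ fails.

First, $u$ has no negative disagreement at time $t$, and no child of $u_i$ has one just before step $s_i$. To see this, consider the lineage of a disagreement at one of these places. It is short, so it cannot have come through level $\ell$. Hence it last entered the branch from $v$. It then moved into $u_1,u_2,\dots,u_i$ from their predecessors, at steps $r_1<\dots<r_i\le s_i$. (For the disagreement at $u$, take $i=k$.)

The vertex $u_j$ is not updated in $(s_j,s_{j+1}]$. So $r_{j+1}\le s_{j+1}$ implies $r_j\le s_j$, and we conclude that $r_1\le s_1$. But $v$ is not updated before $s_1$. The lineage therefore starts at $v$, and the disagreement is positive.

Second, if $u$ is also pivotal, then it has a positive disagreement at time $t$. Suppose inductively that $u_{i-1}$ has a positive disagreement just before step $s_i$. By pivotality, this step sets $X(u_i)=\sigma_{u_i}$, and it would set $-\sigma_{u_i}$ if $X(u_{i-1})$ were flipped. By the first claim, all other disagreements next to $u_i$ are positive. They only push the field in $Y$ further towards $-\sigma_{u_i}$. So $Y(u_i)=-\sigma_{u_i}$, which completes the induction.

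For (a), let $a_u=\sigma_u$ at direct targets and $a_u=0$ elsewhere. Each vertex lies on the paths of at most $\Delta^k$ targets, so this is a $(t,B)$-test. By the two claims and Lemma 12, the average contribution of a target to the gap is at least $2q-4\Delta^{-2k}\ge q$. There are $m(\Delta-1)^{k-1}$ targets, so (9) gives the required gap.

For (b), let $a_u=\sigma_u$ at all targets. We must now bound the probability of a negative disagreement at $u$ with a short lineage. Such a lineage has two parts. The first is a walk from $D$ to $v$, of some length $i$ with $1\le i\le\ell$. The second is a walk from $v$ to $u$ through the branch, of some length $k+2j\le\ell$.

To count first parts, run a simple random walk from $v$. With probability at least $1-8/\Delta$, it enters a branch of the family. It then returns to $v$ within $\ell$ steps with probability at most $1/(\Delta-1)$. If it does not return, it avoids $D$. So there are at most $10\Delta^{i-1}$ first parts.

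A second part takes $j$ steps away from $u$, so there are at most $(\ell\Delta)^j$ of them. Also, $p_{r+1}\le p_r/\kappa$ for all $r\ge k$. By Lemma 3(a), the probability in question is at most
$$\theta^kp_k\cdot\frac{10}\Delta\sum_{i=1}^\ell\Big(\frac K\kappa\Big)^i\sum_{j\ge0}(\ell\eta^2)^j\ \le\ \theta^kp_k\cdot\frac{20\,\ell\,e^{36\eta\ell}}\Delta .$$
Recall that $\eta\ell$ is small. Also $\ell/\Delta\le\eta\ell$ and $k+2\sqrt\Lambda=O(\ell)$. So $q\ge\theta^kp_k/2$, and the bound above is at most $q/10$. The average contribution of a target is at least $2q-q/5-4\Delta^{-2k}\ge q$, and (9) again gives the required gap.

For (c), use the parameters for $M=\lfloor M_0\rfloor$. Let $D$ be the set from Lemma 10(iii), with one branch at each of its vertices. Take any $x\in\mathcal G$, and let $y$ differ from $x$ exactly on $D$. A short lineage ending at a target stays in the tree around its root. It starts at that root, so it gives a positive disagreement. The plain test therefore has gap at least $6e^{KM/n}H(x,y)$, with no further hypothesis. Since $e^{KM_0/(2n)}\ge n^{c/(3\ln^2\Delta)}$, Corollary 8(b) applies to lengths at most $M_0/2$. ∎

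### 5.1 Proof of Lemma 12

The branches depend on the coupling, which may place its disagreements where the fields are large. So we need a bound on the fields that holds for all families of branches at once.

Given $m$ disjoint branches, let $V_i$ be the union of their $i$-th levels. Call $x$ *calm* if, for every such family and every $i\le k$,
$$\frac1{|V_i|}\sum_{w\in V_i}|h_w(x)|\le16\eta\sqrt{1+\Lambda(\Delta-1)^{1-i}}.\tag{11}$$

**Most configurations are calm.** The sum in (11) is the maximum of $2^{|V_i|}$ linear functions of $x$. Each has a coefficient vector of norm at most $2.1\eta\sqrt{|V_i|}$. By Lemma 2, inequality (11) fails under $\pi$ with probability at most $2^{|V_i|}e^{-4(|V_i|+m\Lambda)}$. There are at most $\binom{\Delta n}m\le e^{m\Lambda}$ families. Hence $x\sim\pi$ is calm except with probability $ke^{-3m}\le e^{-m}$.

Let $\mathcal G$ be the set of states from which the chain is calm at all times $0,\dots,t$ with probability at least $1-1/n$. By stationarity and Markov's inequality, $\pi(\Omega\setminus\mathcal G)\le n(t+1)e^{-m}$.

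**Conditioning on a path.** Fix $X_0\in\mathcal G$, a target $u$, and steps $s_1<\dots<s_k$. Condition on $u$ being direct with these steps. The vertices $z_s$ remain independent. At the steps $s_i$ they are prescribed, and at every other step one vertex is forbidden.

Let $X^*$ be this conditioned process, modified so that step $s_i$ sets
$$X^*(u_i)=\operatorname{sign}(J_{u_iu_{i-1}})\,X^*(u_{i-1}).$$
This is the effect of a pivotal update. Let $h_i^*$ be the field at $u_i$ just before step $s_i$, omitting the contribution of $u_{i-1}$. By (2) and Jensen's inequality, the conditional probability that $u$ is pivotal is
$$\mathbb E\prod_{i=1}^kb(h_i^*)\ \ge\ \theta^k\exp\Big(-2\sum_{i=1}^k\mathbb E|h_i^*|\Big).\tag{12}$$

**Removing the conditioning.** Couple $X^*$ with an ordinary copy $\tilde X$ started at $X_0$. Use the identity coupling, except at the steps $s_i$ and at steps where $\tilde X$ picks the forbidden vertex. Call these steps *irregular*. At an irregular step, the copies choose their vertices independently. The expected number of irregular updates of a given vertex off the path is at most $3k/n$.

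Let $w$ be a child of $u_i$ that is not on the path. Trace a disagreement at $w$ backwards through its parents. Stop on reaching the path or an irregular update. There are three cases.

- *The trace is long.* As in (10), this has probability at most $\Delta^{-3k}$.
- *The trace stops at an irregular update off the path.* Counting as in Lemma 3(b), this has probability at most $(3k/n)e^{KT}\le n^{-1/2}$.
- *The trace is short and stops on the path.* Then it consists of the edge $u_iw$ and a closed walk in the subtree of $w$. A tree of maximum degree $\Delta$ has at most $(2\sqrt\Delta)^j$ closed walks of length $j$ at a given vertex. Given the vertex sequences, a walk determines the steps at which it moves, and each move has conditional probability at most $\theta$. So this case has probability at most $\theta\sum_j(2\eta)^j\le5\theta/3$.

Thus $w$ disagrees just before step $s_i$ with probability at most $2\theta$. The neighbors of $u_i$ on the path change the field by at most $3\beta$ in total. Therefore
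$$\mathbb E|h_i^*|\le\mathbb E|h_{u_i}(\tilde X_{s_i-1})|+4\beta\theta\Delta+3\beta\le\mathbb E|h_{u_i}(\tilde X_{s_i-1})|+\eta .$$

**Averaging.** Keep the steps $s_i$ fixed, and choose the target uniformly. Then $u_i$ is uniform on $V_i$. We apply (11) to $\tilde X_{s_i-1}$. The event that it is not calm contributes at most $\beta\Delta/n\le\eta$. So the average of $\sum_i\mathbb E|h_i^*|$ is at most
$$16\eta(k+2\sqrt\Lambda)+2\eta k\le18\eta(k+2\sqrt\Lambda).$$
Apply Jensen's inequality to the average of (12), and sum over the choices of steps. Their total probability is $p_k$, which gives the lemma. ∎

### 5.2 Proof of Lemma 13

Let $E_w$ be the update operator at $w$, so that $P=\frac1n\sum_wE_w$. Write
$$g_v=\nabla_vf,\qquad g_{vw}=\nabla_v\nabla_wf,\qquad\alpha_w=1-\tanh^2h_w,\qquad Q_{vw}=\nabla_v\tanh h_w .$$
By the mean value theorem, $Q_{vw}=J_{vw}\alpha_we^\zeta$ for some $|\zeta|\le4\beta$. Since $\beta\le c_1$ is small, on every edge we have
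$$|Q_{vw}|\le2\beta\alpha_w,\qquad|Q_{vw}-J_{vw}\alpha_w|\le5\beta^2.\tag{13}$$
Hence $\|Q\|\le3\eta+5\eta^2\le4\eta$ at every configuration.

We have $\nabla_vE_vf=0$. For $w\ne v$, the product rule gives
$$\nabla_vE_wf=E_wg_v+Q_{vw}\,(g_w-2x(v)g_{vw}).$$
Moreover,
$$E_wg_v=g_v+(\tanh h_w-x(w))g_{vw},\qquad(E_wg_v)^2=E_w(g_v^2)-\alpha_wg_{vw}^2 .$$

Expand the square of $\nabla_vE_wf$. By (13), the terms containing both $Q_{vw}$ and $g_{vw}$ are $O(\beta)\,\alpha_w|g_{vw}|(|g_v|+|g_w|+|g_{vw}|)$. The term $-\alpha_wg_{vw}^2$ absorbs them, at a cost of $O(\beta^2)(g_v^2+g_w^2)$. So
$$(\nabla_vE_wf)^2\le E_w(g_v^2)+2Q_{vw}g_vg_w+O(\beta^2)(g_v^2+g_w^2)\,\mathbf 1[vw\in E].$$
Apply Cauchy–Schwarz to the $n-1$ terms of $\nabla_vPf$, and sum over $v$. This gives
$$|\nabla Pf|^2\le\Big(1-\frac1n\Big)\Big[\Big(P-\frac In\Big)|\nabla f|^2+\frac{O(\eta)}n|\nabla f|^2\Big].$$

The average of $|h_w|$ over $w$ is at most $\|J\|$, so $P(x,x)\ge(1-\|J\|)/2\ge1/n$. Thus $P-I/n$ is nonnegative, with row sums $1-1/n$. It follows that
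$$\|\nabla Pf\|\le(1-1/n)\,e^{O(\eta)/n}\,\|\nabla f\|.$$
Iterating proves the first statement.

For the second, let $\chi_a=\sum_wa_w\tanh h_w$. Then $P\phi_a=(1-1/n)\phi_a+\chi_a/n$, and so
$$P^s\phi_a=(1-1/n)^s\phi_a+\frac1n\sum_{r<s}(1-1/n)^{s-1-r}P^r\chi_a.\tag{14}$$
Since $\nabla\chi_a=Qa$, we have $\|\nabla\chi_a\|\le4\eta|a|$. Now apply the first statement to each term of the sum. ∎

## 6 The Sherrington–Kirkpatrick Model

Now let $G$ be the complete graph, with independent uniform signs. The usual inverse temperature is $\eta=\beta\sqrt{n-1}$.

**Theorem 14.** *There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,1/4)$, and let $n^{-\delta/4}\le\eta\le c/\ln n$. With probability $1-o(1)$ over $J$, we have $\tau_{\rm mix}=O(n\log n)$, and the following holds. Let $M\le(1/4-\delta)n\ln n$. Every coupling whose renewal times are the multiples of $M$, started from any pair $(x,-x)$, coalesces within $\exp(n^\delta/5)$ steps with probability $o(1)$.*

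By Remark 5B, this covers path coupling of fixed length at most $(1/4-\delta)n\ln n$, with any $S$, any metric and any partial coupling.

*Proof.* With probability $1-o(1)$ we have $\|J\|\le3\eta$ [11], and Lemma 2 gives the mixing bound.

Let $f\in\{0,\pm1\}^V$ have support $D$ with $1\le|D|\le c_0n$, where $c_0$ is a small absolute constant. The entries $(Jf)_u$ with $u\notin D$ are independent. By the Paley–Zygmund inequality, each has absolute value at least $\beta\sqrt{|D|}/2$ with probability at least $3/16$. A Chernoff bound and a union bound show that, with probability $1-o(1)$, every such $f$ satisfies
$$\sum_{u\notin D}|(Jf)_u|\ge\eta\sqrt{n|D|}/20.\tag{15}$$

Let $t$ be the least multiple of $M$ that is at least $n$. Then $1\le T\le(1/4-\delta)\ln n$, and Lemma 13 applies. Put $m=n^{1/2+\delta}$. Suppose $x$ and $y$ differ on a set $D$ with $|D|\ge m$, and let $f=(x-y)/2$. We find a plain test with $|a_u|\le1$ and gap at least $4m$.

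If $|D|>c_0n$, take $a=f$. By Lemma 13 and (8), the gap is at least $(1-1/n)^t|D|\ge4m$.

Otherwise, let $a_u=\operatorname{sign}(Jf)_u$ for $u\notin D$, and $a_u=0$ on $D$. Write $\chi_a=\phi_{Ja}+\psi$. By (13) and the inequality $1-\alpha_w\le|h_w|$,
$$\|\nabla\psi\|\le(\|J\|^2+5\eta^2)\sqrt n=O(\eta^2\sqrt n).$$
Apply Lemma 13 to $\phi_{Ja}$ and to $\psi$ in (14). The gap is at least
$$T(1-1/n)^{t-1}\Big(2\langle a,Jf\rangle-O(\eta^2T)\sqrt{n|D|}\Big).$$
By (15), and since $\eta T$ is small, this is $\Omega(\eta e^{-T}\sqrt{nm})=\Omega(n^{1/2+5\delta/4})$. So it exceeds $4m$.

Lemma 13 also gives $\|\nabla P^s\phi_a\|\le1.1\sqrt n$ for $s\le t$. Hence the martingale $P^{t-s}\phi_a(X_s)$ has increments at most $5\sqrt n$ and conditional variances at most $5$. By Freedman's inequality [10], $\phi_a(X_t)$ is within $m$ of its mean except with probability $2\exp(-n^\delta/4)$. The same holds for $\phi_a(Y_t)$.

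When both events occur, $2H(X_t,Y_t)\ge4m-2m$, so the distance is still at least $m$. Multiples of $t$ are renewal times, so a union bound over them finishes the proof. ∎

**Remark 15.** Two cases remain open. At constant degree, we have not ruled out non-synchronous couplings whose lookahead exceeds the bound in Theorem 9(b). We have also not ruled out the composition in [15] when the lengths vary and the metric is not comparable to the Hamming distance, as Theorem 9(c) requires.
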